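# Learning near-optimal denoisers for generalized Gaussian mixtures from noisy patches, without separation or incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Gaussian mixture models (GGMM) describe image patches well, but they are fitted by local search on clean data. We prove that noisy patches alone suffice to learn, in polynomial time, a denoiser whose error per pixel is within $\varepsilon\sigma^2$ of the Bayes optimum. The noise is white and Gaussian with known variance $\sigma^2$, the signal-to-noise ratio is bounded, and the patch dimension $P$ is large. The mixture may have polynomially many centered components, with no separation between them. Each component may have an orthogonal basis and shapes in $[\alpha,2]$, for a fixed $\alpha>0$. It may instead have an arbitrary dictionary, however redundant or coherent, and shapes in $[\alpha,1]\cup\{2\}$. The proof reduces learning to $O(P)$ problems of bounded dimension and reassembles their solutions. The degree of the polynomial depends on $\varepsilon$ and on the bounds above, and is far too large for practical use.

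**Keywords.** Generalized Gaussian distribution, mixture models, self-supervised denoising, dictionary learning, self-decomposability.

## 1. Introduction

Many restoration methods learn a prior on image patches and then use it to estimate each patch from its noisy version. Gaussian mixtures [26, 27] and sparse combinations of dictionary atoms [1, 19] are the classical choices. Deledalle, Parameswaran and Nguyen [7] introduced mixtures in which each component has its own orthogonal basis, and each coefficient its own generalized Gaussian scale and shape. They train on clean patches with a modified EM algorithm and denoise by maximum a posteriori shrinkage. They leave open both the estimation of the model from noisy observations and the use of the minimum mean square error (MMSE) estimator.

Behind these two questions lies a third: can the performance of the true prior be reached efficiently when only noisy patches are available? Earlier work addresses separate parts of it.

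- *Mixtures.* Gaussian mixtures with $K$ components can be learned in polynomial time when $K$ is fixed [3, 17]. Score matching gives total variation accuracy $\varepsilon$ in time $P^{\mathrm{poly}(K/\varepsilon)}$ under conditioning assumptions [6]. Fourier methods recover the means of certain non-Gaussian mixtures [13], but the components considered here all have mean zero.
- *Dictionaries.* Tensor methods recover atoms under nondegeneracy conditions [11], or for normalized atoms with bounded redundancy and suitable coefficient moments [2, 15]. They concern a single dictionary.
- *Posterior means.* Knowing the dictionary is not enough, because the posterior is not log-concave for shapes below 1. Guarantees for sparse non-log-concave priors, such as [18], rely on random or otherwise restricted matrices.

**Contributions.** Theorem 3.1 answers the question for the mean square error per pixel, the criterion behind PSNR. It assumes known Gaussian noise, a bounded signal-to-noise ratio and large $P$. It covers the model of [7], with all its shapes and with polynomially many components. It also covers mixtures of arbitrary dictionaries whose coefficients are hyper-Laplacian, Laplacian or Gaussian. To our knowledge the result is new even for one such dictionary.

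Our criterion is weaker than total variation, and we do not claim to recover parameters. For purely Gaussian components the result is a short consequence of list-decodable estimation [14]. The non-Gaussian case rests on two further facts.

1. The fourth cumulant of a component determines $O(P)$ subspaces of bounded dimension that carry almost all of its non-Gaussianity. Once they are known, a *constant* number of patches from that component suffices. Such a group of patches can be guessed.
2. For shapes at most 1, the score solves a nonlinear equation that is monotone on average. An approximate model therefore yields an approximate score, and an explicit iteration computes it.

**Organization.** Section 2 recalls the tools we use, and Section 3 states the theorem. Section 4 constructs the subspaces, and Section 5 turns them into scores. Proofs are in the appendices.

## 2. Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the root mean square of a random vector.

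Suppose that a positive measure $\mu$ is supported in $\{|x|\le R\}$ and that $\int xx^t\,d\mu\preceq\Lambda I$. For a tensor $B$ contracted with $j\ge1$ copies of $x$, the Cauchy–Schwarz inequality and duality give

$$\int\|B(x,\dots,x,\cdot)\|_F^2\,d\mu\le\Lambda R^{2j-2}\|B\|_F^2,\qquad \Big\|\int f\,x^{\otimes j}d\mu\Big\|_F^2\le\Lambda R^{2j-2}\int f^2d\mu. \tag{2.1}$$

### 2.1. Denoising with scores

Let $Y=S+Z$, with $Z$ standard Gaussian and independent of $S$. Let $p$ be the density of $Y$ and $s^*=\nabla\log p$ its score. Tweedie's formula gives

$$s^*(Y)=-\mathbb E[Z\mid Y],\qquad \mathbb E[S\mid Y]=Y+s^*(Y),\qquad \mathbb E\,s^*s^{*t}\preceq I. \tag{2.2}$$

The ratios $\rho_b(y)=p(y-b)/p(y)$ satisfy

$$\rho_b(Y)=\mathbb E\big[e^{b\cdot Z-|b|^2/2}\mid Y\big],\qquad \mathbb E[\rho_b(Y)f(Y)]=\mathbb Ef(Y+b). \tag{2.3}$$

Thus each moment of $\rho_b(Y)$ and of $e^{|b\cdot s^*(Y)|}$ is bounded in terms of its order and $|b|$ alone.

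### 2.2. Self-decomposability

A generalized Gaussian of shape $\nu$ has density proportional to $e^{-|x/\lambda_\nu|^\nu}$. For $\nu\le1$ it is *self-decomposable*: for every $c\in(0,1)$, it has the law of $c$ times itself plus an independent variable [4, 8].

One way to see this is through [5]. The law is a Gaussian variance mixture, whose mixing law comes from a positive $(\nu/2)$-stable law by a power tilt and an inversion. Stable densities of index at most $1/2$ are hyperbolically completely monotone [5]. Hence the mixing law is a generalized gamma convolution [4, Ch. 5], which is self-decomposable, and the mixture inherits this property.

A symmetric self-decomposable law has Lévy density $k(|t|)/|t|$ with $k$ nonincreasing [22, Cor. 15.11]. Write $k$ as a mixture of indicators of intervals $(0,r)$. Any linear image of independent variables with shapes in $(0,1]\cup\{2\}$ then has a characteristic function of the form

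$$\log\varphi(\xi)=-\tfrac12\xi^tG\xi-2\int\!\!\int_0^1\frac{1-\cos(t\,b\cdot\xi)}{t}\,dt\,\beta(db). \tag{2.4}$$

Here $G\succeq0$, and $\beta$ is a symmetric positive measure: a sum of one measure for each column of the linear map, carried by the line of that column. The covariance is $G+\int bb^t d\beta$, and the fourth cumulant is $\frac12\int b^{\otimes4}d\beta$. A further linear map replaces $\beta$ by its image.

### 2.3. List-decodable mean estimation

**Lemma 2.1** (Kothari and Steinhardt [14]). *For every integer $t\ge1$ there is a polynomial-time algorithm with the following property. Given $n$ points $x_i\in\mathbb R^d$, a fraction $a\le1/2$ and a number $B$, it returns $O(1/a)$ vectors. Suppose that some set $J$ of at least $an$ points, with mean $\mu$, is such that*

$$B^{2t}|\xi|^{2t}-|J|^{-1}\sum_{i\in J}\langle x_i-\mu,\xi\rangle^{2t}$$

*is a sum of squares of polynomials in $\xi$. Then one output is within $C_tB\,a^{-O(1/t)}$ of $\mu$.*

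## 3. Generalized Gaussian mixture models

A label $k\in\{1,\dots,K\}$ is drawn with probability $w_k$. Given the label, the clean and noisy patches are

$$z=D_kx,\qquad y=z+\sigma Z_0.$$

Here $D_k\in\mathbb R^{P\times N_k}$, the coordinates of $x$ are independent centered generalized Gaussians with variance 1 and shapes $\nu_{k,i}$, and $Z_0$ is an independent standard Gaussian vector. We allow two types of component.

- **(O)** The columns of $D_k$ are orthogonal, with any lengths, and $\nu_{k,i}\in[\alpha,2]$.
- **(R)** The matrix $D_k$ and its number of columns are arbitrary, and $\nu_{k,i}\in[\alpha,1]\cup\{2\}$.

The model of [7] is of type (O), with $\alpha=0.3$. Let $\mathrm{mmse}_k$ denote the Bayes risk $\mathbb E|z-\mathbb E[z\mid y]|^2$ when the prior is component $k$ alone.

**Theorem 3.1.** *Fix $\varepsilon,\alpha\in(0,1)$, $\kappa>1$ and $q\ge1$. There are constants $C,P_0$ and a randomized algorithm with the following property. Let $P\ge P_0$ and $K\le P^q$. Suppose that every component is of type (O) or (R) and satisfies*

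$$D_kD_k^t+\sigma^2I\preceq\kappa\sigma^2I.$$

*Given only $\sigma$ and $P^C$ independent noisy patches, the algorithm builds in time $P^C$ a randomized denoiser $\hat z$. This denoiser can be evaluated in time $P^C$ and satisfies*

$$\mathbb E|\hat z(y)-z|^2\le\sum_kw_k\,\mathrm{mmse}_k+\varepsilon\sigma^2P.$$

*The expectation is over the training data, the internal randomness and a new patch.*

The sum on the right is the risk of an oracle that knows both the prior and the label. It is therefore at most the Bayes risk of the mixture.

Time counts real arithmetic operations, elementary functions and Gaussian draws. Eigendecompositions and semidefinite programs are needed only to inverse-polynomial accuracy, and we treat them as exact. The algorithm uses finite tables that depend only on $\varepsilon,\alpha,\kappa,q$. Below, constants never depend on $P$ or on the model, and $o(\cdot)$ refers to $P\to\infty$ with all tolerances fixed.

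### 3.1. Reduction to one component

Take $\sigma=1$ and $\eta=\varepsilon/10$. For each patch, draw an independent standard Gaussian vector $Z'$ and form

$$y'=y+\sqrt\eta\,Z',\qquad y''=y-Z'/\sqrt\eta,\qquad Y=y'/\sqrt{1+\eta}.$$

The noises in $y'$ and $y''$ are independent. This splitting is standard; see, e.g., [20]. We denoise $y'$ with many candidates and let $y''$ choose among them.

Within one component,

$$Y=Ax+Z,\qquad \Sigma:=\operatorname{Cov}Y=I+AA^t\preceq\kappa I,$$

where $Z$ is standard Gaussian. From now on, $s^*$ and $\|\cdot\|_2$ refer to this component.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, there is a polynomial-time procedure that draws noisy patches from the mixture and returns a map $\hat s$ that can be evaluated in polynomial time. For each component of weight at least $\eta P^{-q}$, the bound $\|\hat s-s^*\|_2^2\le\eta P$ holds with probability at least $P^{-C}$.*

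Proposition 3.2 and Theorem 3.1 are deduced from the results below in Appendix F.

### 3.2. Learning cumulants

Write the columns of $A$ as $\lambda_iu_i$, with $|u_i|=1$. The excess kurtosis $\gamma_i$ of $x_i$ is nonnegative, is bounded in terms of $\alpha$, and vanishes only when $\nu_i=2$. The fourth cumulant of $Y$ is

$$T=\sum_i\omega_iu_i^{\otimes4},\qquad\omega_i=\gamma_i\lambda_i^4.$$

By $AA^t\preceq\kappa I$ and (2.1), there is $C_0=C_0(\alpha,\kappa)$ such that

$$\sum_i(\sqrt{\omega_i}+\omega_i)\,u_iu_i^t\preceq C_0I,\qquad \|T(x,\cdot,\cdot,\cdot)\|_F\le C_0|x|. \tag{3.1}$$

**Proposition 3.3.** *One can compute in polynomial time a list of pairs $(\hat\Sigma,\hat T)$. For each component of weight at least $\eta P^{-q}$, with probability at least $1/2$, some pair satisfies*

$$\|\hat\Sigma-\Sigma\|_F\le P^{1/4},\qquad\|\hat T-T\|_F\le P^{1/4}.$$

*Moreover, $I\preceq\hat\Sigma\preceq\kappa I$, and $\hat T$ is symmetric and obeys the second bound in (3.1).*

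The proof is in Appendix A. In Sections 4 and 5 we assume that such a pair is given.

## 4. Local subspaces: analysis and construction

For a coherent dictionary, $T$ need not determine the atoms. However, the matrix

$$T(v,v)=\sum_i\omega_i(v\cdot u_i)^2\,u_iu_i^t$$

is positive semidefinite and has bounded Frobenius norm when $|v|\le1$. Every significant atom correlated with $v$ therefore lies close to the span of a bounded number of its eigenvectors. The next result shows that $O(P)$ vectors $v$ are enough.

**Proposition 4.1.** *For every $\delta>0$ there are $c,C>0$ such that, with probability $1-o(1)$, one computes from $\hat T$ in polynomial time a family $V$ in the unit ball with*

$$|V|\le CP,\qquad\sum_{v\in V}vv^t\preceq CI,$$

*and with the following properties. Call $v$ good if $\|(\hat T-T)(v,v)\|_F\le P^{-1/8}$. Call $i$ covered if $\omega_i(v\cdot u_i)^2\ge c$ for some good $v$. Then all but $o(P)$ vectors are good, and*

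$$\sum_{i\ \mathrm{not\ covered}}\omega_i\le\delta P.$$

*For every $\vartheta>0$, one also computes orthogonal projectors $\Pi_v$ of rank at most $4C_0^2/\vartheta^2$ such that, for good $v$,*

$$\omega_i(v\cdot u_i)^2\,|u_i-\Pi_vu_i|^2\le2\vartheta\quad\text{for all }i. \tag{4.1}$$

*For good $v$, the projector $\Pi_v$ is within $o(1)$ in operator norm of a spectral projector of $T(v,v)$.*

The proof is in Appendix B. Its first step uses the Gaussian contraction technique of [15, 23].

## 5. Score functions: analysis and approximations

### 5.1. Orthogonal bases

For type (O), the spectral projectors of $T(v,v)$ project onto coordinate subspaces of the unknown basis. The score can be learned separately on each of them.

**Proposition 5.1.** *For every $\varepsilon_1>0$ there is an integer $r$ with the following property. Given $\hat\Sigma,\hat T$ and $r$ fresh noisy patches from a component of type (O), one constructs in polynomial time a map $\hat s$ that satisfies $\|\hat s-s^*\|_2^2\le\varepsilon_1P$ with probability at least $1/3$.*

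The proof is in Appendix C.

### 5.2. Redundant dictionaries

For type (R), the score is not local in this sense. The measure $\beta$ of (2.4) can nevertheless be learned locally, and it determines the score through an equation. Define

$$M_b^*=\int_0^1(\rho_{tb}-\rho_{-tb})\,dt.$$

The equation is $y+Gs^*(y)=\int b\,M_b^*(y)\,\beta(db)$. It is a form of the classical integral equation for infinitely divisible laws [24]; related identities for posterior means appear in [21]. We learn an approximate version of it.

**Proposition 5.2.** *For every $\varepsilon_1>0$ there are $r,C$ with the following property. Given $\hat\Sigma,\hat T$ and $r$ fresh noisy patches from a component of type (R), one constructs in polynomial time a matrix $\hat G$ and a positive measure $\hat\beta$ such that*

$$I\preceq\hat G\preceq\kappa I,\qquad\int bb^td\hat\beta\preceq4\kappa I.$$

*The measure has at most $CP$ atoms, mass at most $CP$, and support in $\{|b|\le C\}$. With probability at least $1/3$, the residual*

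$$e=Y+\hat Gs^*-\int b\,M_b^*\,d\hat\beta$$

*satisfies $\|e\|_2^2\le\varepsilon_1P$.*

The proof is in Appendix D.

To solve the equation, we express the ratios $\rho$ through a trial score $s$. Fix $B>0$, an integer $L$ and $h=1/L$. Put $\psi=b\cdot s$, and let $\bar\psi$ be $\psi$ clipped to $[-B,B]$. For $\iota=\pm1$ define

$$R_j^\iota[f](y)=\exp\Big(-\iota h\sum_{l=0}^{j-1}f(y-\iota lhb)\Big),\qquad \bar M=h\sum_{j=1}^L\big(R_j^+[\bar\psi]-R_j^-[\bar\psi]\big).$$

Set $M_b[s]=\bar M$ where $|\psi|\le B$, and $M_b[s]=-e^B\operatorname{sign}\psi$ elsewhere. Both $\bar M$ and $M_b[s]$ are bounded by $e^B$ in absolute value.

**Lemma 5.3** (average monotonicity). *For all $R,\zeta>0$ there are $B,L$ such that, for every $Y=S+Z$ as in Section 2.1, every $|b|\le R$ and every square-integrable $s$,*

$$\mathbb E\big[b\cdot(s-s^*)\,(M_b[s]-M_b^*)\big]\le\zeta\big(1+\|b\cdot(s-s^*)\|_2^2\big).$$

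**Proposition 5.4.** *Suppose that the conclusions of Proposition 5.2 hold with $\varepsilon_1\le1/2$. For suitable constants $B,L,\tau$, the iteration*

$$s_0=0,\qquad s_{n+1}(y)=s_n(y)-\tau\Big(y+\hat Gs_n(y)-\int b\,M_b[s_n](y)\,d\hat\beta\Big)$$

*reaches $\|s_n-s^*\|_2^2\le11\varepsilon_1P$ after a constant number of steps. The resulting map can be evaluated in polynomial time.*

Both results are proved in Appendix E. Self-decomposability enters through the positivity of $\beta$, and hence of $\hat\beta$, which allows Lemma 5.3 to be integrated over $b$.

## 6. Conclusions and discussion

At bounded signal-to-noise ratio and in large dimension, the Bayes error per pixel of a GGMM can be approached in polynomial time without clean data. Neither overlap between components nor, for shapes in $[\alpha,1]\cup\{2\}$, coherence between atoms prevents this.

The result is asymptotic. Several constants come from compactness arguments, and we make no claim about $8\times8$ patches. Three questions remain open: whether the bound $\kappa$ can be removed, whether the running time can be polynomial in $1/\varepsilon$, and whether redundant dictionaries can have shapes in $(1,2)$. Those shapes are not infinitely divisible [8], so the last question requires a different argument.

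## Appendix A. Proof of Proposition 3.3

Write $Y=H\tilde x$, where $H=[A\ I]$ and $\tilde x=(x,Z)$. Let ${:}Y^{\otimes d}{:}$ be the Wick powers, with formal generating function $e^{\xi\cdot Y}/\mathbb Ee^{\xi\cdot Y}$. They are centered and equal $H^{\otimes d}\,{:}\tilde x^{\otimes d}{:}$.

*A sum-of-squares bound.* Let $f=\sum_{d\in\{2,4\}}\langle F_d,{:}\tilde x^{\otimes d}{:}\rangle$, where $F_d$ is linear in a variable $\xi$ and $\|F_d\|_F\le B|\xi|$. We claim that $C_tB^{2t}|\xi|^{2t}-\mathbb Ef^{2t}$ is a sum of squares.

The diagram formula [10] expresses a moment of Wick powers as a sum of products of cumulants. The sum runs over partitions of the indices in which no block lies inside a single factor. By independence, all indices in a block coincide. So $\mathbb Ef^{2t}$ is a sum of boundedly many contractions of $2t$ tensors $F_d$. In each contraction, every summed index carries a bounded weight and occurs in at least two factors.

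Restricting a factor to a diagonal, or inserting the weights, multiplies its squared Frobenius norm by at most a constant. Merging two factors gives a tensor $W_{ijk}=\sum_lF_{ikl}F'_{jkl}$, where the letters denote groups of indices. Lagrange's identity shows that $\|F\|_F^2\|F'\|_F^2-\|W\|_F^2$ is a sum of squares. Merge the first $t$ factors, merge the last $t$, and apply $2\langle W,W'\rangle\le\|W\|_F^2+\|W'\|_F^2$. This proves the claim.

With polynomially many samples, Chebyshev's inequality shows that the empirical means and centered moment tensors of the features below are within 1 of their population values in Frobenius norm, with high probability. The bound therefore also holds empirically, up to a constant.

*The covariance.* The centered version of $YY^t$ is ${:}Y^{\otimes2}{:}$, so the claim applies with $B=\kappa$. Use Lemma 2.1 with $a=\eta P^{-q}/2$ and $t$ a large constant. It yields a candidate with $\|\Delta\|_F\le P^{1/10}$, where $\Delta=\Sigma-\hat\Sigma$. Projecting onto $\{I\preceq\hat\Sigma\preceq\kappa I\}$ preserves this bound.

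*The fourth cumulant.* For each candidate $\hat\Sigma$, take fresh samples. With all tensor products symmetrized, use the feature

$$Y^{\otimes4}-6\hat\Sigma\otimes Y^{\otimes2}+3\hat\Sigma^{\otimes2}={:}Y^{\otimes4}{:}+6\Delta\otimes{:}Y^{\otimes2}{:}+T+3\Delta^{\otimes2}.$$

Its mean is within $3P^{1/5}$ of $T$, and the claim applies with $B=O(P^{1/10})$. Lemma 2.1 gives a candidate with error $O(P^{1/5})$. Finally, project onto the convex set of symmetric tensors that obey the second bound in (3.1). This set contains $T$. ∎

## Appendix B. Proof of Proposition 4.1

By (3.1), the atoms with $\omega_i<\theta$ have total weight $\sum\omega_i\le C_0\sqrt\theta P$. Choose $\theta$ so that this is at most $\delta P/3$.

Call an atom *regular* if $\omega_i\ge\theta$ and $\|(\hat T-T)(u_i,u_i)\|_F\le P^{-1/8}$. By (2.1), the atoms violating the second condition have total weight $O(P^{3/4})$.

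*Step 1: a polynomial list.* For any fixed $\xi>0$, we construct a list $\mathcal L$ in the unit ball containing a point within $\xi$ of each regular $u_i$.

Let $W$ be a standard Gaussian $P\times P$ matrix. The slices of $\hat T$ satisfy $\sum_{j,l}\hat T_{jl}^2\preceq C_0^2I$. The bound for matrix Gaussian series [25] therefore gives

$$\mathbb E\|\hat T(W)\|\le C_0\sqrt{2\log2P}.$$

For a regular $u$, write $W=g\,uu^t+W^\perp$, where $g$ is standard Gaussian and independent of $W^\perp$. By Jensen's inequality, the same bound holds for $W^\perp$.

Fix $\zeta>0$, and let $g_0$ be a large constant multiple of $\sqrt{\log P}$. With probability at least $P^{-C}$, we have both $g\in[g_0,g_0+1]$ and $\|\hat T(W^\perp)\|\le2C_0\sqrt{2\log2P}$. On this event,

$$\|\hat T(W)/g_0-T(u,u)\|\le\zeta.$$

Let $F$ be the eigenspace of $\hat T(W)/g_0$ for eigenvalues above $2\zeta$. Weyl's inequality gives $\dim F\le C_0^2/\zeta^2$. Since $T(u,u)\succeq\theta uu^t$, the component $x$ of $u$ orthogonal to $F$ satisfies

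$$\theta|x|^4\le x^tT(u,u)x\le3\zeta|x|^2. \tag{B.1}$$

Take $\zeta=\theta\xi^2/12$, so that $|x|\le\xi/2$. Draw polynomially many matrices $W$. Whenever $\dim F\le C_0^2/\zeta^2$, add a $(\xi/2)$-net of the unit ball of $F$ to $\mathcal L$. There are $O(P)$ regular atoms, and all are approximated with probability $1-o(1)$.

*Step 2: a family of linear size.* Start with $V_0$ empty. At each stage, let $Q$ project onto the eigenvalues at most $\Lambda$ of $\sum_{v\in V_0}vv^t$, and put

$$R=\hat T-\tfrac\theta4\sum_{v\in V_0}v^{\otimes4}.$$

While some $x\in\mathcal L$ satisfies $\langle R,(Qx)^{\otimes4}\rangle\ge\theta/4$, add $Qx$ to $V_0$. Each addition decreases $\|R\|_F^2$ by at least $\theta^2/16$. Hence $|V_0|\le16C_0^2P/\theta^2$, whatever the values of $\Lambda$ and $\xi$.

At termination, $\operatorname{rank}(I-Q)\le|V_0|/\Lambda$. Thus $\sum_i\omega_i|u_i-Qu_i|^2\le C_0|V_0|/\Lambda$. Put $\xi_0=\theta/(32C_0)$. Choose $\Lambda$ so that the atoms with $|u_i-Qu_i|>\xi_0$ have total weight at most $\delta P/3$. Then choose $\xi=\min(\xi_0,\frac12\Lambda^{-1/2})$.

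Let $u$ be any other regular atom, and let $x\in\mathcal L$ approximate it. Then $|Qx-u|\le2\xi_0$, so

$$\langle\hat T,(Qx)^{\otimes4}\rangle\ge\theta-P^{-1/8}-8C_0\xi_0\ge\theta/2.$$

Termination forces $\sum_{V_0}(v\cdot Qx)^4\ge1$, whereas $\sum_{V_0}(v\cdot Qx)^2\le\Lambda$. Some $v$ therefore has $|Qv\cdot x|\ge\Lambda^{-1/2}$, and so $|Qv\cdot u|\ge\frac12\Lambda^{-1/2}$.

Set $V=QV_0$ and $c=\theta/(4\Lambda)$. Then $\sum_Vvv^t\preceq\Lambda I$. By (2.1), at most $\Lambda P^{3/4}$ vectors are not good. By (3.1), each of them has correlation at least $\frac12\Lambda^{-1/2}$ with atoms of total weight at most $4\Lambda C_0$. The uncovered weight is therefore at most $2\delta P/3+o(P)$.

*Step 3: the projectors.* The matrix $\hat T(v,v)$ has at most $4C_0^2/\vartheta^2$ eigenvalues above $\vartheta/2$. Choose a threshold in $[\vartheta/2,\vartheta]$ whose distance from its spectrum is at least a positive constant. Let $\Pi_v$ project onto the eigenvalues above that threshold. For good $v$, the Davis–Kahan theorem gives the last assertion. The argument of (B.1), applied to $T(v,v)\succeq\omega_i(v\cdot u_i)^2u_iu_i^t$, gives (4.1). ∎

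## Appendix C. Proof of Proposition 5.1

*Two compactness facts.* In a fixed dimension, the priors with a given bound on the second moment form a weakly compact set. If priors converge weakly, the densities of $S+Z$ and their gradients converge locally uniformly. By (2.2), the scores have uniformly bounded fourth moments. Consequently $\mathbb E|f(Y)-s^*(Y)|^2$ depends continuously on the prior, for each bounded Lipschitz $f$.

First, for every $\zeta>0$ there is a *finite* set $\mathcal F$ of bounded Lipschitz maps that approximates each of these scores with mean square error below $\zeta$.

Second, complete the $u_i$ to an orthonormal basis, with $\lambda_i=0$ for the added vectors. In this basis, $n=s^*(Y)+\Sigma^{-1}Y$ has independent centered coordinates, with variances at most 1. Each variance is a continuous function of $(\lambda_i,\nu_i)$ on a compact set, and it vanishes when $\omega_i=0$. Hence, for every $\tau>0$,

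$$\mathbb En_i^2\le\tau+C_\tau\omega_i. \tag{C.1}$$

*Local regression.* Apply Proposition 4.1, and let the columns of $O_v$ be an orthonormal basis of the range of $\Pi_v$. For good $v$, the matrix $O_v$ is within $o(1)$ of an orthonormal basis $O$ of a coordinate subspace. By independence of the coordinates, $O^ts^*(Y)$ is the score of $O^tY$. Thus some $f\in\mathcal F$ satisfies

$$\|f(O_v^tY)-O_v^ts^*\|_2^2\le\zeta+o(1).$$

The added noise is observed, and $\mathbb E[-\sqrt{1+1/\eta}\,Z'\mid Y]=s^*(Y)$. Choose $f_v\in\mathcal F$ by least squares on the $r$ patches, with input $O_v^tY$ and target $-\sqrt{1+1/\eta}\,O_v^tZ'$.

Put $\epsilon_v=f_v(O_v^tY)-O_v^ts^*$. Since $\mathcal F$ is finite, a large constant $r$ makes the expectation of $\|\epsilon_v\|_2^2$ at most $2\zeta$ for good $v$. For the other $v$ it is bounded by a constant. By Markov's inequality, with probability at least $1/2$,

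$$\sum_v\|\epsilon_v\|_2^2\le4\zeta|V|+o(P).$$

*Assembly.* Put $W=\tau I+\sum_v\Pi_v$ and

$$\hat s(y)=W^{-1}\Big(\sum_vO_vf_v(O_v^ty)-\tau\hat\Sigma^{-1}y\Big).$$

Then

$$\hat s-s^*=W^{-1}\sum_vO_v\epsilon_v-\tau W^{-1}n-\tau W^{-1}(\hat\Sigma^{-1}-\Sigma^{-1})Y.$$

The first term has mean square at most $\tau^{-1}\sum_v\|\epsilon_v\|_2^2$, and the last has mean square $O(P^{1/2})$. The middle term has mean square $\sum_i\mathbb En_i^2\,|\tau W^{-1}u_i|^2$. If $i$ is covered by $v$, then (4.1) gives

$$|\tau W^{-1}u_i|^2\le\tau\,u_i^t(\tau I+\Pi_v)^{-1}u_i\le\tau+2\vartheta/c.$$

Using (C.1) for the other indices, the middle term contributes at most $(\tau+2\vartheta/c+C_\tau\delta)P$. Choose $\tau,\delta,\vartheta,\zeta$ sufficiently small, in that order. ∎

## Appendix D. Proof of Proposition 5.2

Write the law of $Y$ as in (2.4), with $G\succeq I$. The part of $\beta$ belonging to atom $i$ has fourth moment $2\omega_i$. Hence $\int|b|^4d\beta\le2C_0P$.

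Put $N_b=M_b^*+b\cdot s^*$. By (2.2) and (2.3), $N_b=\mathbb E[n_b\mid Y]$, where

$$n_b=2\int_0^1\sinh(tb\cdot Z)\,e^{-t^2|b|^2/2}dt-b\cdot Z,\qquad \mathbb E\,n_bn_{b'}=\sum_{j\ge3\ \mathrm{odd}}\frac{4(b\cdot b')^j}{(j+1)^2j!}.$$

On the ball of radius $2U$, it follows that

$$\|n_b\|_2\le C_U|b|^3,\qquad\|n_b-n_{b'}\|_2\le C_U|b-b'|. \tag{D.1}$$

If $\mu$ is supported in this ball and $\int bb^td\mu\preceq\kappa I$, applying (2.1) term by term also gives

$$\Big\|\int f\,n_b\,d\mu\Big\|_2^2\le C_U\int f^2d\mu. \tag{D.2}$$

*Step 1: the equation and its large jumps.* Let $w:\mathbb R^P\to[0,1]$ be a radial Lipschitz cutoff, equal to 1 for $|b|\le U$ and to 0 for $|b|\ge2U$. Decompose $Y$ into three independent parts: a Gaussian with covariance $G$, and vectors $S_1,S_2$ with measures $w\beta$ and $(1-w)\beta$.

The conditional mean of the Gaussian part given $Y$ is $-Gs^*$. Also,

$$\mathbb E[S_1\mid Y]=\int bM_b^*\,w\,d\beta.$$

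Indeed, after multiplication by $e^{i\xi\cdot Y}$, both sides have expectation

$$2i\varphi(\xi)\int b\int_0^1\sin(tb\cdot\xi)\,dt\;w\,d\beta.$$

Adding the three conditional means yields

$$Y+\Sigma s^*-\int bN_b\,w\,d\beta=\mathbb E[S_2\mid Y]+\operatorname{Cov}(S_2)s^*.$$

The right side has mean square at most $C\int_{|b|>U}|b|^2d\beta\le CP/U^2$.

*Step 2: a partition of unity.* Take $V$ from Proposition 4.1. For $a>0$, set

$$\chi_v(b)=w(b)\,\frac{(|v\cdot b|-a)_+}{\max\big(a,\ \sum_{v'}(|v'\cdot b|-a)_+\big)},\qquad\chi=\sum_v\chi_v\le w.$$

Since $\sum vv^t\preceq CI$, boundedly many terms are nonzero at each point of the ball. The Lipschitz constants of the $\chi_v$ are therefore bounded in terms of $U,\delta,a$.

If $\chi(b)<w(b)$, then $|v\cdot b|<2a$ for every $v$. On the line of a covered atom, this forces $|b|^2\le4a^2C_0/c$. By (2.1) and (D.1),

$$\Big\|\int bN_b\,(w-\chi)\,d\beta\Big\|_2^2\le C_U\int|b|^6(w-\chi)\,d\beta\le C_U(\delta+a^2/c)P.$$

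Choosing $U$, then $\delta$, then $a$, we obtain

$$\Big\|Y+\Sigma s^*-\int bN_b\,\chi\,d\beta\Big\|_2\le\tfrac12\sqrt{\varepsilon_1P}. \tag{D.3}$$

These three parameters are now fixed.

*Step 3: localization.* Let $\Pi$ project onto the span of $v$ and the range of $\Pi_v$, so that $v\cdot\Pi b=v\cdot b$. For good $v$ we claim that

$$\int_{|v\cdot b|\ge a}\min(1,|b-\Pi b|)\,d\beta\le C\vartheta^{1/4}. \tag{D.4}$$

On atoms with $\omega_i(v\cdot u_i)^2\ge\sqrt\vartheta$, (4.1) gives $|b-\Pi b|\le\sqrt2\,\vartheta^{1/4}|b|$. Moreover,

$$\int_{|v\cdot b|\ge a}|b|\,d\beta\le a^{-3}\int(v\cdot b)^2|b|^2d\beta\le2C_0a^{-3}.$$

The other atoms give the region of integration a mass of at most

$$2a^{-4}\sum\omega_i(v\cdot u_i)^4\le2a^{-4}\vartheta^{1/4}\sum\sqrt{\omega_i}\,(v\cdot u_i)^2\le2C_0a^{-4}\vartheta^{1/4}.$$

This proves (D.4).

For a signed measure $\mu$, let $\|\mu\|_*$ be the supremum of $\int f\,d\mu$ over 1-Lipschitz $f$ with $f(0)=0$. The functions $f\chi_v$ are uniformly bounded and uniformly Lipschitz. Thus (D.4) implies

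$$\|\chi_v\beta-\chi_v\,\Pi_\#\beta\|_*\le C\vartheta^{1/4},$$

where $\Pi_\#\beta$ is the image of $\beta$ under $\Pi$.

*Step 4: estimation in bounded dimension.* The measure $\Pi_\#\beta$ is the one associated with $\Pi Y$. Its estimation is a classical problem; see [12] for the one-dimensional case. We need the following uniform version.

Consider all laws of the form (2.4), in a fixed dimension, with covariance at most $\kappa I$. This family is tight. It satisfies $\varphi(\xi)\ge e^{-\kappa|\xi|^2/2}$ and

$$-\xi\cdot\nabla\log\varphi(\xi)=\xi^tG\xi+2\int(1-\cos b\cdot\xi)\,d\beta.$$

Along a weakly convergent sequence, both $\varphi$ and $\nabla\varphi$ converge. The right side, which is a Lévy–Khintchine exponent, therefore converges to a continuous function. By [22, Thm. 8.7], the measures $\beta$ converge away from the origin to a limit determined by the limiting law.

By tightness, the integrals $\int f\,d\beta$ are thus uniformly continuous functions of the law. This holds uniformly over any bounded, uniformly Lipschitz family of functions supported in $\{a\le|b|\le2U\}$.

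Take a sufficiently fine finite net of these laws, and approximate each of its measures on that annulus by a finitely supported one. Select the law of the net closest to the empirical law of the $r$ projected patches, comparing finitely many bounded Lipschitz test functions. Call its measure $\tilde\beta_v$. For a large constant $r$, the expectation of $\|\chi_v(\tilde\beta_v-\Pi_\#\beta)\|_*$ is as small as we wish.

Put $\beta_0=\sum_v\chi_v\tilde\beta_v$. It has $O(P)$ atoms and mass $O(P)$. The vectors that are not good contribute $o(P)$ to its error. For any $\zeta>0$, we can therefore choose $\vartheta$, the net and $r$ so that, with probability at least $1/2$,

$$\|\beta_0-\chi\beta\|_*\le\zeta P.$$

*Step 5: assembly.* Equalize the two masses by adding mass at the origin. Kantorovich duality gives a coupling $\pi(db,db_0)$ of $\chi\beta$ and $\beta_0$ with

$$d^2:=\int|b-b_0|^2d\pi\le4U\zeta P.$$

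Small local errors could still accumulate in a few directions, so we remove those directions. Let $J$ project onto the eigenvalues above $4\kappa$ of $\int b_0b_0^t\,d\beta_0$. Set $\hat b=(I-J)b_0$, and let $\hat\beta$ be the corresponding image of $\beta_0$. We have

$$\int|Jb|^2d\pi\le\kappa\operatorname{rank}J\le\tfrac14\int|Jb_0|^2d\pi.$$

The triangle inequality gives $\int|Jb_0|^2d\pi\le4d^2$, and then $\int|b-\hat b|^2d\pi\le9d^2$.

Now write

$$bN_b-\hat bN_{\hat b}=(b-\hat b)N_b+\hat b\,(N_b-N_{\hat b}).$$

Apply (D.2) to each coordinate of the first term, and (2.1) and (D.1) to the second. This gives

$$\Big\|\int bN_b\,d(\chi\beta-\hat\beta)\Big\|_2\le C_Ud. \tag{D.5}$$

The same splitting and (2.1) give $\|\int bb^t\,d(\chi\beta-\hat\beta)\|_F\le Cd$.

Let $\hat G$ be the Frobenius projection of $\hat\Sigma-\int bb^td\hat\beta$ onto $\{I\preceq G\preceq\kappa I\}$. This set contains $\Sigma-\int bb^t\chi\,d\beta$. Therefore the matrix $F=\hat G-\Sigma+\int bb^td\hat\beta$ satisfies $\|F\|_F\le Cd+O(P^{1/4})$. Finally,

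$$e=\Big(Y+\Sigma s^*-\int bN_b\,d\hat\beta\Big)+Fs^*.$$

By (2.2), (D.3) and (D.5), $\|e\|_2\le\sqrt{\varepsilon_1P}$ when $\zeta$ is small and $P$ is large. ∎

## Appendix E. Proofs of Lemma 5.3 and Proposition 5.4

*Proof of Lemma 5.3.* Put $\psi^*=b\cdot s^*$ and $\psi^\iota=-\iota h^{-1}\log\rho_{\iota hb}$. A telescoping sum gives $R_j^\iota[\psi^\iota]=\rho_{\iota jhb}$. Fix $\iota$ and define

$$D_j=\iota h\sum_{l=1}^j(\bar\psi-\psi^\iota)(Y+\iota lhb),\qquad g(D)=e^{-D}-1+D.$$

The function $g$ is convex and nonnegative, with $g(0)=0$. The change of variables (2.3) yields

$$\begin{aligned}\iota h\,\mathbb E\big[(\bar\psi-\psi^\iota)(R_j^\iota[\bar\psi]-\rho_{\iota jhb})\big]&=\mathbb E\big[(D_j-D_{j-1})(e^{-D_j}-1)\big]\\&\le\mathbb E\big[g(D_{j-1})-g(D_j)\big].\end{aligned}$$

All terms are integrable, since $\mathbb Ee^{-D_j}\le e^B$. Summing over $j$ gives

$$\mathbb E\Big[(\bar\psi-\psi^\iota)\,\iota h\sum_{j=1}^L\big(R_j^\iota[\bar\psi]-\rho_{\iota jhb}\big)\Big]\le0. \tag{E.1}$$

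By (2.3) and Jensen's inequality,

$$-\iota h\psi^*-h^2|b|^2/2\le\log\rho_{\iota hb}\le\rho_{\iota hb}-1.$$

The right side equals $-\iota h\psi^*+O_R(h^2)$ in $L^2$. Hence $\|\psi^\iota-\psi^*\|_2=O_R(h)$. Also by (2.3), the sums $h\sum_j\rho_{\iota jhb}$ are within $O_R(h)$ of $\int_0^1\rho_{\iota tb}\,dt$ in $L^2$. Adding (E.1) for both signs gives

$$\mathbb E\big[(\bar\psi-\psi^*)(\bar M-M_b^*)\big]\le C_{R,B}\,h. \tag{E.2}$$

It remains to handle the clipping. On the event $\Omega=\{|\psi^*|\le B,\ |M_b^*|\le e^B\}$, we have

$$(\psi-\psi^*)(M_b[s]-M_b^*)\le(\bar\psi-\psi^*)(\bar M-M_b^*).$$

This is an equality when $|\psi|\le B$. When $\psi>B$, it follows from $\psi-\psi^*\ge B-\psi^*\ge0$ and $-e^B-M_b^*\le\min(0,\bar M-M_b^*)$. The case $\psi<-B$ is symmetric.

The difference between the two sides, integrated over $\Omega^c$, is at most

$$\big(\|\psi-\psi^*\|_2+B+R\big)\,\big\|(e^B+|M_b^*|)\mathbf 1_{\Omega^c}\big\|_2.$$

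The moment bounds following (2.3) give $\mathbb P(\Omega^c)\le C_Re^{-8B}$. By Hölder's inequality, the last factor is $O_R(e^{-B})$. Choose $B$ large, and then $h$ small in (E.2). ∎

*Proof of Proposition 5.4.* Let $V_n=\|s_n-s^*\|_2^2$, and let $F_n$ denote the expression multiplied by $\tau$ in the iteration. Then

$$F_n=e+\hat G(s_n-s^*)-\int b\,(M_b[s_n]-M_b^*)\,d\hat\beta.$$

Integrate Lemma 5.3 against $\hat\beta$. For $\zeta$ small enough,

$$\mathbb E\langle s_n-s^*,F_n\rangle\ge(1-4\kappa\zeta)V_n-\zeta CP-\tfrac14V_n-\|e\|_2^2\ge\tfrac12V_n-2\varepsilon_1P.$$

Since $|M_b[s_n]|\le e^B$, (2.1) gives $\|F_n\|_2^2\le C_1(P+V_n)$ for a constant $C_1\ge1$. With $\tau=\varepsilon_1/C_1$, we obtain

$$V_{n+1}\le(1-\tau/2)V_n+5\tau\varepsilon_1P.$$

As $V_0\le P$, the stated accuracy is reached after a constant number of steps. One evaluation of $s_{n+1}$ requires $O(P)$ evaluations of $s_n$, so the total cost is polynomial. ∎

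## Appendix F. Proofs of Proposition 3.2 and Theorem 3.1

*Proof of Proposition 3.2.* Choose a pair uniformly from the list of Proposition 3.3, and guess the type of the component. Draw $r$ fresh patches from the mixture. Apply Proposition 5.1, or Propositions 5.2 and 5.4, with $\varepsilon_1=\eta/11$.

The pair and the type are correct with inverse-polynomial probability. With probability $w_k^r\ge(\eta P^{-q})^r$, all $r$ patches come from component $k$. Conditionally on this event, they are independent samples from that component, and the construction succeeds with probability at least $1/3$. ∎

*Proof of Theorem 3.1.* Repeat Proposition 3.2 independently, polynomially many times. With probability at least $1-\eta$, every component of weight at least $\eta P^{-q}$ has a successful output. Add the map $\hat s=0$ to the list, and form the candidates

$$f_l=y'+\sqrt{1+\eta}\;\hat s_l(Y).$$

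*The cost of the added noise.* Let $m_k(t)$ be the Bayes risk of component $k$ at noise variance $t$. We claim that $m_k(1+\eta)\le m_k(1)+3\eta P$.

For type (R), write $z=cz_1+z_2$, where $c=(1+\eta)^{-1/2}$, the terms are independent, and $z_1$ has the law of $z$. Revealing $z_2$ gives $m_k(1)\ge c^2m_k(1+\eta)$. The claim follows because $m_k(1)\le P$.

For type (O), the risk is a sum of scalar risks. The derivative of each with respect to $t$ is $t^{-2}$ times the mean square posterior variance [9]. The posterior variance is at most the conditional second moment of the noise. The derivative is therefore at most 3.

By (2.2), a successful candidate has risk at most $m_k(1+\eta)+(1+\eta)\eta P\le m_k(1)+5\eta P$ on component $k$. The light components have total weight at most $\eta$. On them, and when training fails, the candidate $y'$ has risk at most $2P$. Thus

$$\mathbb E\min_l|f_l-z|^2\le\sum_kw_k\,\mathrm{mmse}_k+9\eta P.$$

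*Selection.* Let $\hat z$ be the candidate closest to $y''$, and let $f_*$ be the candidate closest to $z$. Condition on $z$, $y'$ and the training stage. Then $n=y''-z$ is centered Gaussian with covariance $(1+1/\eta)I$. Put

$$W=\max_l\frac{|\langle n,f_l-f_*\rangle|}{|f_l-f_*|},$$

with $0/0=0$. There are polynomially many candidates, so $\mathbb EW^2=O(\eta^{-1}\log P)$. By the choice of $\hat z$,

$$|\hat z-z|^2-|f_*-z|^2\le2\langle n,\hat z-f_*\rangle\le2W\big(|\hat z-z|+|f_*-z|\big).$$

Hence $|\hat z-z|\le|f_*-z|+2W$, and selection increases the risk by $o(P)$. Since $\eta=\varepsilon/10$, the theorem follows for all large $P$. ∎

## References

1. M. Aharon, M. Elad, A. Bruckstein, K-SVD: an algorithm for designing overcomplete dictionaries for sparse representation, *IEEE Trans. Signal Process.*, 2006.
2. B. Barak, J. Kelner, D. Steurer, Dictionary learning and tensor decomposition via the sum-of-squares method, *STOC*, 2015.
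3. M. Belkin, K. Sinha, Polynomial learning of distribution families, *FOCS*, 2010.
4. L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer, 1992.
5. P. Bosch, T. Simon, A proof of Bondesson's conjecture on stable densities, arXiv:1411.3369.
6. S. Chen, V. Kontonis, K. Shah, Learning general Gaussian mixtures with efficient score matching, *COLT*, 2025.
7. C.-A. Deledalle, S. Parameswaran, T. Q. Nguyen, Image denoising with generalized Gaussian mixture model patch priors, *SIAM J. Imaging Sci.*, 2018; arXiv:1802.01458.
8. A. Dytso, R. Bustin, H. V. Poor, S. Shamai, Analytical properties of generalized Gaussian distributions, *J. Stat. Distrib. Appl.*, 2018.
9. D. Guo, Y. Wu, S. Shamai, S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, *IEEE Trans. Inform. Theory*, 2011.
10. L. Giraitis, D. Surgailis, Multivariate Appell polynomials and the central limit theorem, in *Dependence in Probability and Statistics*, Birkhäuser, 1986.
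11. N. Goyal, S. Vempala, Y. Xiao, Fourier PCA and robust tensor decomposition, *STOC*, 2014.
12. G. Jongbloed, F. van der Meulen, A. van der Vaart, Nonparametric inference for Lévy-driven Ornstein–Uhlenbeck processes, *Bernoulli*, 2005.
13. A. Kalavasis, P. K. Kothari, S. Li, M. Zampetakis, Learning mixture models via efficient high-dimensional sparse Fourier transforms, arXiv:2601.05157.
14. P. K. Kothari, J. Steinhardt, Better agnostic clustering via relaxed tensor norms, arXiv:1711.07465; merged version with D. Steurer, *STOC*, 2018.
15. T. Ma, J. Shi, D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, *FOCS*, 2016.
16. C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation III, *SIAM J. Numer. Anal.*, 1970.
17. A. Moitra, G. Valiant, Settling the polynomial learnability of mixtures of Gaussians, *FOCS*, 2010.
18. A. Montanari, Y. Wu, Provably efficient posterior sampling for sparse linear regression via measure decomposition, arXiv:2406.19550.
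19. B. Olshausen, D. Field, Sparse coding with an overcomplete basis set: a strategy employed by V1?, *Vision Research*, 1997.
20. T. Pang, H. Zheng, Y. Quan, H. Ji, Recorrupted-to-recorrupted: unsupervised deep learning for image denoising, *CVPR*, 2021.
21. M. Raphan, E. Simoncelli, Least squares estimation without priors or supervision, *Neural Computation*, 2011.
22. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.
23. T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, *COLT*, 2017.
24. F. Steutel, K. van Harn, *Infinite Divisibility of Probability Distributions on the Real Line*, Dekker, 2004.
25. J. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.*, 2015.
26. G. Yu, G. Sapiro, S. Mallat, Solving inverse problems with piecewise linear estimators, *IEEE Trans. Image Process.*, 2012.
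27. D. Zoran, Y. Weiss, From learning models of natural image patches to whole image restoration, *ICCV*, 2011.
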